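# Lipschitz Flows between Multimodal Distributions: A Caffarelli Theorem without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based generative models increasingly start from a source fitted to the data, in the expectation that a nearby source needs only a simple flow. Existing guarantees for multimodal distributions require disjoint modes or deteriorate as the wells deepen. We show that neither restriction is necessary. If two densities on $\mathbb R^d$ have $\beta$-Lipschitz scores and lie within $\infty$-Wasserstein distance $\delta$, then a flow of length $O(\delta)$ transports one exactly to the other, with time-integrated Lipschitz constant $O\big((\beta\delta^2)^{1/3}+\beta\delta^2\big)$. Both terms are sharp. The bound does not involve the dimension, the tails, or the number, weights and separation of the modes. In particular, the two densities are bi-Lipschitz images of each other. We also give a flow-matching algorithm for Gaussian mixture sources whose sampler has a dimension-free Lipschitz constant, and a version of Caffarelli's theorem for nonconvex potentials. The optimal transport map satisfies no such bound, even in the plane.

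## 1. Introduction

A flow-based model generates samples by moving a source distribution $p$ to a target $q$ along a velocity field [1, 17]. Luo et al. [18] measure the difficulty of this task by **(1)** the straightness of the trajectories, **(2)** their length, and **(3)** the Lipschitz constant of the velocity. Multimodality is especially costly for **(3)**. Any map that splits one Gaussian into two distant Gaussian modes has a Lipschitz constant exponential in their squared separation [23].

Their method, MM-FM, fits a Gaussian mixture model (GMM) to the data and pairs source and target samples within each mode. It rests on the idea that a source close to the target should need only a small, local flow. Their theorem confirms this for modes with disjoint bounded supports, where the problem separates into unimodal ones. That hypothesis removes the low-density regions between modes, and these regions determine the Lipschitz constant for distributions of full support.

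The theory of Lipschitz transport does not fill the gap. Starting with Caffarelli [7], its dimension-free bounds draw on convexity of a potential, possibly up to a perturbation or at large distances. The constants grow as the wells deepen. We therefore ask: *is **closeness alone** enough for a simple flow, however multimodal the two distributions are?*

For smooth densities the answer is yes, when closeness is measured in the $\infty$-Wasserstein distance $W_\infty$. The hypothesis provides only a coupling that moves no point far. This coupling may be random and arbitrarily irregular. We turn it into a deterministic bi-Lipschitz flow.

Our contributions are: (1) **proving** dimension-free bounds on all three complexity measures for any two smooth, $W_\infty$-close densities (Theorem 3.1); (2) **designing** a trainable mode coupling with a sharp Lipschitz guarantee and no separation assumption (Theorem 3.2); (3) **deriving** a nonconvex Caffarelli theorem and the stability of functional inequalities under $W_\infty$ perturbations (Corollaries 3.3 and 3.4); and (4) **showing** that the Lipschitz bounds are sharp, and that they fail for optimal transport, for the original mode coupling, and for weaker distances (Sec. 4).

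## 2. Technical Background and Related Work

### 2.1. Flows and Their Complexity

**Notation.** Let $\gamma_s$ be the density of $\mathcal N(0,sI_d)$, and write $f^{(s)}=f*\gamma_s$. The vector $\xi\sim\gamma_1$ is independent of all other variables. The letters $c,C$ denote positive universal constants. The condition $W_\infty(p,q)\le\delta$ means that some coupling $(X,Y)$ of $p,q$ has $|X-Y|\le\delta$ almost surely. We call it a *$\delta$-coupling*. This condition is preserved by common Gaussian smoothing and by forming mixtures with matching weights.

**Curvature.** A function $G\ge0$ is *$\kappa$-semi-log-concave* if $Ge^{-\kappa|x|^2/2}$ is log-concave. A positive $G$ is *$\beta$-semi-log-convex* if $Ge^{\beta|x|^2/2}$ is log-convex. A positive density is *$\beta$-smooth* if its score $\nabla\log p$ is $\beta$-Lipschitz, that is, if both properties hold with constant $\beta$.

Smoothness does not limit multimodality. For a finite mixture of densities $p_k$,
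$$\nabla^2\log p=\mathbb E[\nabla^2\log p_k]+\operatorname{Cov}(\nabla\log p_k),\tag{2.1}$$
where $k$ follows its posterior law. Thus every mixture of $\beta$-smooth densities with scores bounded by $L$ is $(\beta+L^2)$-smooth.

**Flow matching.** A field $u$ *transports $p$ to $q$* if the solution of $\dot Z_t=u_t(Z_t)$ with $Z_0\sim p$ has $Z_1\sim q$. Flow matching obtains such a field from any suitable random path between $p$ and $q$, by regressing its velocity on its position. We use the measures of [18], with the third integrated in time:
$$\mathrm{Str}(u)=\mathbb E\int_0^1|u_t(Z_t)|^2dt-\mathbb E|Z_1-Z_0|^2,$$
$$\mathrm{Len}(u)=\mathbb E\int_0^1|u_t(Z_t)|\,dt,\qquad \Lambda(u)=\int_0^1\mathrm{Lip}(u_t)\,dt .$$
The flow map and its inverse are $e^{\Lambda(u)}$-Lipschitz. Time changes leave $\Lambda$ unchanged.

### 2.2. Lipschitz Transport

**Convex potentials.** If $p$ is $\beta$-semi-log-convex and $q$ is $\alpha$-strongly log-concave, the optimal transport map is $\sqrt{\beta/\alpha}$-Lipschitz [7]. Kim and Milman [16] introduced an alternative construction by heat flow, which we use. Daniels [10] obtained Caffarelli's constant for stochastic interpolants.

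**Perturbations of convexity.** Mikulincer and Shenfeld [20] treat Gaussian mixtures with bounded means, and semi-log-concave targets with bounded support. Log-Lipschitz perturbations and related classes are treated in [6, 12, 24]. Gwóźdź [13, 14] proves such bounds for the optimal map itself. Conforti and Eichinger [9] allow a multimodal source that is convex at large distances. Their constant depends on the contraction rate of its Langevin dynamics.

**Stability of functional inequalities.** Milman [21] proves stability under Wasserstein perturbations by using convexity or semiconvexity to recover isoperimetry from concentration. Our results assume no concentration.

### 2.3. Similar but Different Works

Tab. 1 lists the closest results. We know of no earlier Lipschitz transport bound that is uniform over both the dimension and all smooth multimodal sources.

**Table 1.** What controls the Lipschitz constant.

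| Result | Global assumption | The bound depends on |
|---|---|---|
| [7, 10, 16] | strongly log-concave target | convexity constant |
| [14, 20] | bounded support or means | diameter of the whole set |
| [6, 12, 13] | strong convexity up to a Lipschitz term | convexity and size of that term |
| [9] | convexity at large distances | Langevin contraction rate |
| [18] | disjoint bounded modes | an assumed unimodal bound |
| **Ours** | $W_\infty(p,q)\le\delta$ | $\beta\delta^2$ |

*Remark.* Zhou et al. [25] bound the Euler error for non-Gaussian sources, with constants that depend on the dimension. Ducotterd et al. [11] couple a GMM source to the data so that a pretrained field can be reused. These works have different aims from ours.

## 3. Method

Both of our constructions move the samples a bounded distance and add Gaussian noise. The first controls expansion and can be trained by ordinary regression. The second also controls compression.

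### 3.1. Our Algorithm

Suppose every point $x$ of a data distribution $\nu$ lies within $\delta$ of an assigned center $\mu_{k(x)}$. Let $c_k$ be the mass assigned to $\mu_k$. We modify mode coupling in two ways: the two endpoints share their noise, and the source receives less of it.

> **Algorithm 1.** Mode coupling with shared noise
>
> **Input:** data $\nu$, centers $\mu_k$, noise level $\sigma>0$.
>
> **Training.** Repeat:
> 1. Draw $x\sim\nu$, $\xi\sim\gamma_1$ and $t\sim\mathcal U(0,1)$.
> 2. Set $Z_0=\mu_{k(x)}+\frac\sigma2\xi$, $Z_1=x+\sigma\xi$ and $Z_t=(1-t)Z_0+tZ_1$.
> 3. Take a gradient step on $|u^\theta_t(Z_t)-(Z_1-Z_0)|^2$.
>
> **Sampling.** Integrate $u^\theta$ from the source $\sum_kc_k\,\mathcal N(\mu_k,\frac{\sigma^2}4I)$.

The noise level now increases along the whole path. Increasing noise compresses the regions between modes. This compression offsets the expansion that occurs when neighboring modes move in different directions.

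### 3.2. The Geometric Bridge

A two-sided Lipschitz bound requires control of the intermediate densities. Interpolating a $\delta$-coupling keeps motion local, but gives no control over the valleys that form along the way. The geometric path $p^{1-t}q^t$ preserves curvature bounds, but it can transfer mass between distant modes [19].

Our key observation is that closeness limits this transfer. After smoothing, the geometric path solves a continuity equation with a *bounded* velocity and a *bounded* growth rate, whatever the dimension (Lemma 6.3). This leads to a construction in four steps.

1. Smooth $p$ by the heat flow.
2. Follow the bounded velocity. The resulting density has bounded ratio to the smoothed target.
3. Correct the remaining error by moving half of the mass at a time. The stationary half keeps the valleys filled.
4. Run the heat flow of $q$ backward.

### 3.3. Theoretical Analysis

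Our main result assumes only smoothness and closeness.

**Theorem 3.1.** *Let $p,q$ be $\beta$-smooth probability densities on $\mathbb R^d$ with $W_\infty(p,q)\le\delta$. Put $\varepsilon=\beta\delta^2$. There is a field $u$ that transports $p$ to $q$ and has the following properties.*

1. *$\Lambda(u)\le C(\varepsilon^{1/3}+\varepsilon)$.*
2. *$\mathrm{Len}(u)\le18\delta$ and $\mathrm{Str}(u)\le(18\delta)^2$.*
3. *Euler's method is exact on a grid of $N\le C(1+\varepsilon)$ steps. Each step has the form $x\mapsto x+g_j(x)$ with $\mathrm{Lip}(g_j)\le\frac12$.*

The results of this subsection are proved in Sec. 6. Item 3 says that an invertible residual flow [3] of depth $O(1+\varepsilon)$ maps $p$ exactly to $q$. When $\varepsilon$ is below a universal constant, the proof gives $N=1$, so the trajectories are straight lines.

The next result covers Algorithm 1. It needs no smoothness of the underlying measures.

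**Theorem 3.2.** *Let $(X_0,X_1)$ be any $\delta$-coupling of probability measures $\nu_0,\nu_1$. Let $s_t$ be $C^1$, with $\dot s_t>0$, $s_0=a>0$ and $s_1=b$. Set*
$$Z_t=(1-t)X_0+tX_1+\sqrt{s_t}\,\xi,\qquad u_t(z)=\mathbb E[\dot Z_t\mid Z_t=z].$$
*Then $u$ transports $\nu_0^{(a)}$ to $\nu_1^{(b)}$, and for every $z$ and unit vector $e$,*
$$\langle e,\nabla u_t(z)e\rangle\le\frac{\dot s_t}{2s_t}+\frac{\delta^2}{2\dot s_t}.\tag{3.1}$$
*For affine $s_t$, the flow map $T$ satisfies*
$$\mathrm{Lip}(T)\le\sqrt{\frac ba}\,\exp\Big(\frac{\delta^2}{2(b-a)}\Big).\tag{3.2}$$

Algorithm 1 has $s_t=\sigma^2(1+t)^2/4$. By (3.1), its population sampler generates $\nu^{(\sigma^2)}$ and is $2^{1+\delta^2/\sigma^2}$-Lipschitz. Only the radius of a single cluster enters, and clusters may overlap.

For $\delta=0$, (3.1) is the Euclidean case of Hamilton's matrix Harnack estimate [15]. When $\nu_0$ is a point mass and $b=1$, rescaling the source and letting $a\to0$ recovers the Gaussian mixture bound $e^{\delta^2/2}$ of [20].

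**Corollary 3.3.** *Let $p$ be a $\beta$-semi-log-convex density and $q$ a $\kappa$-semi-log-concave density, with $\beta>0$, $\kappa\in\mathbb R$ and $W_\infty(p,q)\le\delta$. For all $0<a<b$ with $\kappa b<1$, some map $T$ pushes $p$ to $q$ and satisfies*
$$\mathrm{Lip}(T)\le\sqrt{\frac{b\,(1+\beta a)}{a\,(1-\kappa b)}}\,\exp\Big(\frac{\delta^2}{2(b-a)}\Big).$$

If $\kappa=-\alpha<0$, the bound tends to Caffarelli's constant $\sqrt{\beta/\alpha}$ as $b\to\infty$ and then $a\to\infty$. If $\kappa>0$, the choice $a=1/(4\kappa)$, $b=3a$ gives $\sqrt{12+3\beta/\kappa}\;e^{\kappa\delta^2}$. Closeness thus replaces convexity of the target.

The two-sided conclusion also tolerates Lipschitz perturbations of both potentials.

**Corollary 3.4.** *Suppose that $\log p$ and $\log q$ are each the sum of a function with $\beta$-Lipschitz gradient and a $\sqrt\beta$-Lipschitz function, and that $W_\infty(p,q)\le\delta$. Then a homeomorphism $T$ pushes $p$ to $q$ with*
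$$\mathrm{Lip}(T),\ \mathrm{Lip}(T^{-1})\le L:=e^{C(1+\beta\delta^2)}.$$
*The Poincaré constants of $p$ and $q$ agree up to a factor $L^2$. So do their log-Sobolev constants and all min–max eigenvalues of their Langevin generators.*

For $\beta$-smooth densities, Theorem 3.1 gives the factor $e^{C(\varepsilon^{1/3}+\varepsilon)}$, which tends to one as $\delta\to0$. The comparison is multiplicative, so it also controls the exponentially small eigenvalues associated with deep modes.

## 4. Examples

We test the bounds and hypotheses on explicit distributions. On the line, flow maps are increasing. Every flow from $p$ to $q$ therefore ends at the same map $T$, and $T'=p/(q\circ T)$.

### 4.1. The Lipschitz Bounds Are Sharp

**Small distances.** Fix a smooth, compactly supported $\psi$ with $|\psi|\le1$ and $\psi'(0)=1$. For small $\delta$, set
$$T(x)=x+\delta\,\psi(x/\delta^{1/3}),\qquad q=\gamma_1,\qquad p=(q\circ T)\,T'.$$
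Then $W_\infty(p,q)\le\delta$. The functions $T'$, $1/T'$, $T''$, $T'''$ and $TT''$ are bounded uniformly in $\delta$, so $p$ is $C$-smooth. Every flow has $\Lambda\ge\log T'(0)=\log(1+\delta^{2/3})$, which matches the term $\varepsilon^{1/3}$.

**Large distances.** Let $p=\gamma_1$ and $q\propto e^{-U}$, where
$$U(x)=\begin{cases}\delta^2/4-x^2/2,&|x|\le\delta/2,\\ (|x|-\delta)^2/2,&|x|>\delta/2.\end{cases}$$
Both densities are $1$-smooth. Since $|U'(x)-x|\le\delta$, monotone likelihood ratios place $q$ stochastically between $\mathcal N(-\delta,1)$ and $\mathcal N(\delta,1)$. Hence $W_\infty(p,q)\le\delta$. Also $\int e^{-U}\ge\sqrt{2\pi}$, so $T'(0)\ge e^{\delta^2/4}$. This forces $\Lambda\ge\delta^2/4$, and $N\ge c\delta^2$ in item 3.

**Equality in (3.2).** Let $\nu_0$ and $\nu_1$ be uniform on $\{\pm\delta a/(b-a)\}$ and $\{\pm\delta b/(b-a)\}$, respectively. Matching signs gives a $\delta$-coupling, and
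$$T'(0)=\frac{\gamma_a\big(\delta a/(b-a)\big)}{\gamma_b\big(\delta b/(b-a)\big)}=\sqrt{\frac ba}\,\exp\Big(\frac{\delta^2}{2(b-a)}\Big).$$

### 4.2. Optimal Transport Is Not Enough

**Proposition 4.1.** *There are $2$-smooth densities $p,q$ on $\mathbb R^2$ with $W_\infty(p,q)\le2$ whose quadratic optimal transport map has an arbitrarily large, possibly infinite, Lipschitz constant.*

*Proof.* Let $g(y)=1/(4\cosh^2(y/2))$ be the logistic density. It has a finite Poincaré constant, $|(\log g)'|\le1$, and $-\frac12\le(\log g)''\le0$. For large $R$, put $\ell=R^3$ and $f(x,y)=\ell^{-1}g(x/\ell)g(y)$.

Let $p_\pm$ be the translates of $f$ centered at $\pm(-1,R)$. Set $p=(p_++p_-)/2$ and $q(x,y)=p(x,-y)$. Both are $2$-smooth by (2.1). Shifting each component of $p$ horizontally by distance $2$ gives $q$. Thus $W_\infty(p,q)\le2$ and $q\ge e^{-2/\ell}p$.

A cheaper coupling leaves $\min(p,q)$ in place and reflects the excess $(p-q)_+\le2p/\ell$ across the horizontal axis. Its cost is at most $8\,\mathbb E_p[y^2]/\ell=O(1/R)$. The optimal map $T=(T_1,T_2)$ therefore has $\|T-\mathrm{id}\|_{L^2(p)}=o(1)$.

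Suppose $T$ is $L$-Lipschitz. Let $\chi$ be the projection onto $[-1,1]$, and put $F=\chi(T_2)$. Then
$$\mathbb E_p|\nabla F|^2\le L^2q(|y|\le1)\le L^2e^{1-R}.$$
The Poincaré inequality for $p_\pm$ gives $\operatorname{Var}_{p_\pm}F\le C\ell^2L^2e^{-R}$. We also have $\mathbb E_{p_\pm}F=\pm1+o(1)$, $\mathbb E_{p_\pm}x=\mp1$ and $\operatorname{Var}_{p_\pm}x\le C\ell^2$. Hence
$$\mathbb E_p[xF]\le-1+o(1)+C\ell^2Le^{-R/2}.$$
On the other hand,
$$\mathbb E_p[xF]=\mathbb E_p[T_1F]+o(1)=\mathbb E_q[x\chi(y)]+o(1)=1+o(1).$$
It follows that $L\ge cR^{-6}e^{R/2}$. ∎

For these same pairs, Theorem 3.1 gives a flow with $\Lambda\le C$.

### 4.3. Independent Noise Is Not Enough

Take a perfectly fitted source, $p=q=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$, and use the soft mode coupling of [18]. The marginal at time $t$ is $\rho_t=\frac12\sum_\pm\mathcal N(\pm R,s_t)$, where $s_t=t^2+(1-t)^2$. Gaussian conditioning within each mode gives $u_t=-\frac{\dot s_t}2(\log\rho_t)'$. Therefore
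$$u_t'(0)=-\frac{\dot s_t}2\Big(\frac{R^2}{s_t^2}-\frac1{s_t}\Big),\qquad\Lambda(u)\ge R^2-\log2 .$$
At time $\frac12$, the flow has derivative $e^{R^2/2}/\sqrt2$ at the origin. So the Lipschitz bound of [18] does not extend from disjoint modes to Gaussian ones. For the same target, Algorithm 1 never expands distances by more than a factor $2$.

### 4.4. Weaker Distances Are Not Enough

With the logistic density $g$ and $\eta=e^{-R/2}$, let
$$p=(\tfrac12+\eta)\,g(\cdot+R)+(\tfrac12-\eta)\,g(\cdot-R),\qquad q=\tfrac12g(\cdot+R)+\tfrac12g(\cdot-R).$$
Both densities are $1$-smooth. As $R\to\infty$, we have $p/q\to1$ uniformly and $W_r(p,q)\le2R\eta^{1/r}\to0$ for every finite $r$.

Let $\Gamma$ be the logistic distribution function and $x_*$ the median of $p$. Then $\frac12\le\Gamma(x_*+R)\le1-\eta$. Since $g=\Gamma(1-\Gamma)$, this gives $p(x_*)\ge\eta/4$. But $T(x_*)=0$ and $q(0)\le e^{-R}$, so $T'(x_*)\ge e^{R/2}/4$. Thus $W_\infty$ cannot be replaced by $W_r$, total variation or relative entropy.

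## 5. Conclusion

For smooth densities, closeness in $W_\infty$ guarantees a short, Lipschitz flow, regardless of dimension and multimodality. This gives a precise form to the principle behind data-adaptive sources.

Our results concern population velocity fields. Reaching a small $\delta$ with a finite mixture may require many components, and the field of Theorem 3.1 is obtained in part by duality. Theorem 3.2 gives a regression objective for the one-sided bound. Finding an equally simple objective for the two-sided bound remains open.

## 6. Proofs

### 6.1. Standard Tools

The following facts are known. Their use in bounding Jacobians of flows follows [4, 16, 20].

**Lemma 6.1.**

(a) *Let $Z=X+\sqrt s\,\xi$ have density $\rho$, and let $A$ be a bounded random vector. Writing $|\,z$ for conditioning on $Z=z$,*
$$\nabla_z\mathbb E[A|z]=\frac{\operatorname{Cov}(A,X|z)}s,\qquad\nabla\log\rho=\frac{\mathbb E[X|z]-z}s,\qquad\nabla^2\log\rho=\frac{\operatorname{Cov}(X|z)}{s^2}-\frac Is .$$

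(b) *If $X$ is $\alpha$-strongly log-concave, then $\operatorname{Cov}X\preceq I/\alpha$ and $\log\mathbb Ee^{\langle a,X-\mathbb EX\rangle}\le|a|^2/(2\alpha)$.*

(c) *Let $G$ be integrable. If $G$ is $\kappa$-semi-log-concave and $\kappa s<1$, then $G^{(s)}$ is $\frac\kappa{1-\kappa s}$-semi-log-concave. If $G$ is $\beta$-semi-log-convex, then $G^{(s)}$ is $\frac\beta{1+\beta s}$-semi-log-convex.*

(d) *Let $Z_t$ be an absolutely continuous random path with $\mathbb E\int|\dot Z_t|\,dt<\infty$. Suppose $u_t(z)=\mathbb E[\dot Z_t|Z_t=z]$ is locally bounded and locally Lipschitz in $z$, uniformly in $t$. Then the flow of $u$ carries the law of $Z_0$ to that of $Z_t$.*

*Proof.* Part (a) follows by differentiating Bayes' formula. Part (b) is the Brascamp–Lieb inequality [5], applied to all exponential tilts of $X$.

The first claim in (c) follows from (a) and (b). For the second, write $G=Fe^{-\beta|x|^2/2}$. Completing the square gives
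$$G^{(s)}(z)\propto e^{-\frac{\beta|z|^2}{2(1+\beta s)}}\;\mathbb E\,F\Big(\frac z{1+\beta s}+\sqrt{\tfrac s{1+\beta s}}\,\xi\Big),$$
and averages of log-convex functions are log-convex.

In (d), the laws of $Z_t$ solve the continuity equation for $u$. The claim is then the representation theorem [2, Prop. 8.1.8]. ∎

We use Grönwall's inequality in two forms. If $\langle e,\nabla u_te\rangle\le L_t$ for all unit $e$, the forward flow $\Phi$ exists globally and is $e^{\int L_t}$-Lipschitz. If $\Lambda(u)<\infty$, then
$$\mathrm{Lip}(\Phi-\mathrm{id})\le e^{\Lambda(u)}-1.\tag{6.1}$$

The *heat flow* of $p$ is the flow of $-\frac12\nabla\log p^{(s)}$ in the variable $s$. This is the field in (d) for the path $X+\sqrt s\,\xi$ with $X\sim p$.

For $\beta$-smooth $p$ and $\beta s\le\frac12$, the field is $\beta$-Lipschitz by (c). It is also continuous down to $s=0$. Indeed, integrating the bound $p(x+y)\ge p(x)e^{\langle\nabla\log p(x),y\rangle-\beta|y|^2/2}$ over $y$ shows that $p\,e^{|\nabla\log p|^2/(2\beta)}$ is bounded. Hence $p$ and $\nabla p$ are bounded and continuous.

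### 6.2. Proofs of Theorem 3.2 and Corollary 3.3

**Theorem 3.2.** Put $\Delta=X_1-X_0$ and $X_t=X_0+t\Delta$. Then
$$u_t(z)=\mathbb E[\Delta|z]+\frac{\dot s_t}{2s_t}\big(z-\mathbb E[X_t|z]\big).$$
Fix a unit vector $e$ and let $\omega=\operatorname{Var}(\langle e,X_t\rangle|z)^{1/2}/s_t$. Lemma 6.1(a) and Cauchy–Schwarz give
$$\langle e,\nabla u_te\rangle\le\frac{\dot s_t}{2s_t}+\delta\omega-\frac{\dot s_t}2\omega^2\le\frac{\dot s_t}{2s_t}+\frac{\delta^2}{2\dot s_t}.$$
Lemma 6.1(d) gives the transport property. Integration in $t$ gives (3.2). ∎

**Corollary 3.3.** For $0<s<a$, compose three transports:
$$p^{(s)}\longrightarrow p^{(a)}\longrightarrow q^{(b)}\longrightarrow q^{(s)}.$$
The first is the heat flow of $p$, which is $\sqrt{1+\beta a}$-Lipschitz by Lemma 6.1(c). The second comes from Theorem 3.2. The third is the reversed heat flow of $q$, which is $\sqrt{(1-\kappa s)/(1-\kappa b)}$-Lipschitz by Lemma 6.1(c). Call the composition $T_s$.

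By tightness, some fixed ball has mass greater than $\frac12$ under every $p^{(s)}$ and $q^{(s)}$. Each $T_s$ maps a point of this ball into it, so $T_s(0)$ is bounded. By Arzelà–Ascoli, a subsequence converges locally uniformly as $s\to0$. The limit pushes $p$ to $q$ and has the stated Lipschitz constant. ∎

### 6.3. Construction of the Geometric Bridge

We first show that a pointwise comparison of densities controls the Jacobian of a regression field.

**Lemma 6.2.** *Let $Z=X+\xi$ have density $\rho$, and let $|A|\le D$. Suppose $G$ is positive, $C^1$ and $1$-semi-log-concave, with $\sup(\rho/G)\le M\inf(\rho/G)$. Then $z\mapsto\mathbb E[A|Z=z]$ is Lipschitz with constant $D\sqrt{8\log(\sqrt2M)}$.*

*Proof.* For every $a\in\mathbb R^d$,
$$\mathbb E\big[e^{\langle a,X-z\rangle}\,\big|\,z\big]=e^{|a|^2/2}\,\frac{\rho(z+a)}{\rho(z)}\le Me^{\langle a,\nabla\log G(z)\rangle+|a|^2}.$$
For a unit vector $e$, put $\zeta=\langle e,X-z-\nabla\log G(z)\rangle$. Then $\mathbb E[e^{\lambda\zeta}|z]\le Me^{\lambda^2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,\frac14)$ gives $\mathbb E[e^{\zeta^2/8}|z]\le\sqrt2M$. By Jensen's inequality,
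$$\operatorname{Var}(\langle e,X\rangle|z)\le8\log(\sqrt2M).$$
Now apply Lemma 6.1(a) and Cauchy–Schwarz. ∎

The next lemma is the central step. From here on we assume $\delta>0$, since otherwise $p=q$.

**Lemma 6.3.** *Let $p,q$ be $\frac14$-semi-log-concave densities with $W_\infty(p,q)\le\delta$. Put $P=p^{(1)}$, $Q=q^{(1)}$ and $G_t=P^{1-t}Q^t$. There are Borel functions $v,r$ on $(0,1)\times\mathbb R^d$, with $|v|\le\delta$ and $|r|\le2\delta^2$, such that*
$$\partial_tG+\operatorname{div}(Gv)=rG\tag{6.2}$$
*in the sense of distributions.*

*Proof.* We construct one velocity that bounds the left side from below and another that bounds it from above. We then combine them by duality.

**Step 1: an entropy identity.** Let $(X,Y)\sim\pi$ be a $\delta$-coupling. Put $\Delta=Y-X$ and $h=\log(Q/P)$. For fixed $z$, define two laws on pairs:
$$d\pi_0=\frac{\gamma_1(z-x)}{P(z)}\,d\pi,\qquad d\pi_1=\frac{\gamma_1(z-y)}{Q(z)}\,d\pi .$$
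Let $\mathbb E_0,\mathbb E_1$ be their expectations. Set $v_i(z)=\mathbb E_i\Delta$, so that $|v_i|\le\delta$. Direct calculation gives
$$\mathrm{KL}(\pi_0\|\pi_1)=h-\mathbb E_0\langle z-X,\Delta\rangle+\tfrac12\mathbb E_0|\Delta|^2,\qquad\frac{\operatorname{div}(Pv_0)}P=-\mathbb E_0\langle z-X,\Delta\rangle .$$
Since $G_t=Pe^{th}$, it follows that
$$\frac{\partial_tG+\operatorname{div}(Gv_0)}G=\mathrm{KL}(\pi_0\|\pi_1)-\tfrac12\mathbb E_0|\Delta|^2+t\langle\nabla h,v_0\rangle.\tag{6.3}$$

**Step 2: the entropy absorbs the score difference.** Put $b=\mathbb E_1Y-\mathbb E_0Y$. By Lemma 6.1(a),
$$\nabla h=\mathbb E_1Y-\mathbb E_0X=b+v_0,$$
so $t\langle\nabla h,v_0\rangle\ge-\delta|b|$.

Under $\pi_1$, the vector $Y$ has density proportional to $q(y)\gamma_1(z-y)$, which is $\frac34$-strongly log-concave. The variational formula for entropy and Lemma 6.1(b) give
$$\mathrm{KL}(\pi_0\|\pi_1)\ge\sup_a\Big\{\langle a,\mathbb E_0Y\rangle-\log\mathbb E_1e^{\langle a,Y\rangle}\Big\}\ge\tfrac38|b|^2 .$$
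The right side of (6.3) is therefore at least $\frac38|b|^2-\delta|b|-\frac12\delta^2\ge-2\delta^2$.

Exchanging $p$ and $q$ replaces $t$ by $1-t$ and $v_0$ by $-v_1$. We obtain both inequalities
$$\partial_tG+\operatorname{div}(Gv_0)\ge-2\delta^2G,\qquad\partial_tG+\operatorname{div}(Gv_1)\le2\delta^2G.\tag{6.4}$$

**Step 3: duality.** Let $f\in C_c^\infty((0,1)\times\mathbb R^d)$, with positive and negative parts $f_\pm$. Multiply the first inequality in (6.4) by $f_-$ and the second by $f_+$, and integrate by parts in $z$. Since $|\nabla f_+|+|\nabla f_-|=|\nabla f|$ almost everywhere, subtraction gives
$$\iint f\,\partial_tG\le\iint\big(\delta|\nabla f|+2\delta^2|f|\big)G .$$
The same bound holds for $-f$.

Equip $L^1(G\,dz\,dt;\mathbb R^d\times\mathbb R)$ with the norm $\|(F,f)\|=\iint(\delta|F|+2\delta^2|f|)G$. The linear functional $(\nabla f,f)\mapsto\iint f\,\partial_tG$ has norm at most one on its domain. By Hahn–Banach and $L^1$–$L^\infty$ duality, there are $|v|\le\delta$ and $|r|\le2\delta^2$ with
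$$\iint f\,\partial_tG=\iint\big(\langle\nabla f,v\rangle+fr\big)G\quad\text{for all }f .$$
This is (6.2). ∎

**Proposition 6.4.** *Let $p,q$ be $\kappa$-semi-log-concave densities with $W_\infty(p,q)\le\delta$. Let $\tau>0$ satisfy $\kappa\tau\le\frac14$. Then a field $(w_t)_{t\in[0,3]}$ transports $p^{(3\tau)}$ to $q^{(3\tau)}$, with*
$$\int_0^3\sup_z|w_t(z)|\,dt\le5\delta,\qquad\int_0^3\mathrm{Lip}(w_t)\,dt\le\frac{15\delta}{\sqrt\tau}+\frac{30\delta^2}\tau .$$

*Proof.* By scaling, assume $\tau=1$. Take $G,v,r$ from Lemma 6.3. By Lemma 6.1(c), the functions $G_t$, $G_t^{(1)}$ and $G_t^{(2)}$ are semi-log-concave with constants $\frac13$, $\frac12$ and $1$.

**Step 1: following the geometric path.** Define
$$\tilde G_t=G_t^{(1)},\qquad\tilde v_t=(G_tv_t)^{(1)}/\tilde G_t,\qquad\tilde r_t=(G_tr_t)^{(1)}/\tilde G_t .$$
Then $|\tilde v|\le\delta$ and $|\tilde r|\le2\delta^2$. Each $\tilde v_t$ is smooth. It is $2\delta$-Lipschitz by Lemma 6.2, applied with $X\sim G_t/\int G_t$, $A=v_t(X)$ and $M=1$.

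The function $G$ is bounded, and $\partial_tG=hG$ grows at most quadratically. So $\tilde G$ is $C^1$ in $(t,z)$, and we may convolve (6.2) with $\gamma_1$. For almost every $t$ and all $z$,
$$\partial_t\tilde G+\operatorname{div}(\tilde G\tilde v)=\tilde r\tilde G .$$
Let $\phi_t$ be the flow of $\tilde v$. Liouville's formula gives
$$\frac d{dt}\log\big(\tilde G_t(\phi_t)\det\nabla\phi_t\big)=\tilde r_t(\phi_t).$$

Let $(X_0,Y)$ be a $\delta$-coupling of $p^{(2)}=\tilde G_0$ and $q^{(2)}=\tilde G_1$. Set $X_t=\phi_t(X_0)$ for $t\le1$. The density $\nu_t$ of $X_t$ satisfies $\nu_t(\phi_t)\det\nabla\phi_t=\tilde G_0$. Consequently,
$$e^{-2\delta^2}\tilde G_t\le\nu_t\le e^{2\delta^2}\tilde G_t.\tag{6.5}$$
Moreover, $|\dot X_t|\le\delta$, and so $|Y-X_1|\le2\delta$.

**Step 2: moving half of the mass at a time.** Toss an independent fair coin. On heads, move from $X_1$ to $Y$ at constant velocity during $[1,2]$ and then rest. On tails, rest during $[1,2]$ and make the same move during $[2,3]$. This defines $X_t$ on $[0,3]$, with speed at most $2\delta$ on $[1,3]$.

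Let $Z_t=X_t+\xi$ have density $\rho_t$, and put $w_t(z)=\mathbb E[\dot X_t|Z_t=z]$. Then $\rho_0=p^{(3)}$ and $\rho_3=q^{(3)}$. The speed bounds give $\int_0^3\sup|w_t|\,dt\le5\delta$.

**Step 3: the Lipschitz bound.** For $t\le1$, convolving (6.5) shows that Lemma 6.2 applies with reference function $G_t^{(2)}$ and $M=e^{4\delta^2}$.

For $t\ge1$, the density $\rho_t$ is the average of a stationary density and a moving one. The stationary density is $\nu_1^{(1)}$ or $q^{(3)}$. By (6.5), it is within a factor $e^{2\delta^2}$ of $q^{(3)}$. The moving density $m_\theta$ is that of $(1-\theta)X_1+\theta Y+\xi$ for some $\theta\in[0,1]$. We have the identity
$$\gamma_1\big(z-(1-\theta)x-\theta y\big)=\gamma_1(z-x)^{1-\theta}\,\gamma_1(z-y)^\theta\,e^{\theta(1-\theta)|x-y|^2/2}.$$
Taking expectations and applying Hölder's inequality gives
$$m_\theta\le e^{\delta^2/2}\big(\nu_1^{(1)}\big)^{1-\theta}\big(q^{(3)}\big)^\theta\le e^{5\delta^2/2}q^{(3)} .$$
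Hence $\frac12e^{-2\delta^2}\le\rho_t/q^{(3)}\le e^{5\delta^2/2}$. Lemma 6.2 applies with reference function $q^{(3)}=G_1^{(2)}$ and $M=2e^{9\delta^2/2}$.

In both cases, $\sqrt{8\log(\sqrt2M)}\le3+6\delta$. Thus $\int_0^3\mathrm{Lip}(w_t)\,dt\le5\delta(3+6\delta)$. Lemma 6.1(d) gives the transport property. ∎

### 6.4. Proof of Theorem 3.1

Each heat flow can move a typical point a distance proportional to $\sqrt d$. To bound the length, we need the two heat flows to cancel up to $O(\delta)$. The following auxiliary estimate provides this. Stability of heat-flow maps is studied in [8].

**Lemma 6.5.** *Let $p,q$ be $\beta$-smooth with $W_\infty(p,q)\le\delta$, and let $\beta S\le\frac1{10}$. Let $H_p,H_q$ be their heat flows from time $0$ to $S$. Every coupling $(X,Y)$ of $p,q$ satisfies*
$$\mathbb E|X-Y|^2\le e^{1/5}\big(\mathbb E|H_p(X)-H_q(Y)|^2+e^{1/5}\delta^2\big).$$

*Proof.* Assume the right side is finite. Let $X_s,Y_s$ be the two heat-flow trajectories, and put $D(s)=\mathbb E|X_s-Y_s|^2$. Both $\mathbb E|\dot X_s|^2$ and $\mathbb E|\dot Y_s|^2$ are at most $d/(4s)$. Hence $D$ is finite and absolutely continuous on $[0,S]$. With $V=-\log p^{(s)}$ and $U=-\log q^{(s)}$,
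$$D'(s)=\mathbb E\langle X_s-Y_s,\nabla V(X_s)-\nabla U(Y_s)\rangle .$$
The Hessians of $V$ and $U$ have norm at most $2\beta$. Expanding $V$ at $x$ and $U$ at $y$ gives
$$\big|(V-U)(y)-(V-U)(x)+\langle x-y,\nabla V(x)-\nabla U(y)\rangle\big|\le2\beta|x-y|^2 .$$
Taking expectations yields
$$|D'+J|\le2\beta D,\qquad J(s)=\mathrm{KL}(p^{(s)}\|q^{(s)})+\mathrm{KL}(q^{(s)}\|p^{(s)}).$$
Here $0\le J(s)\le\delta^2/s$ by convexity of relative entropy. The function $J$ does not depend on the coupling.

First take a $\delta$-coupling. Integrating $(e^{-2\beta s}D)'\le-e^{-2\beta s}J$ gives $\int_0^SJ\le e^{1/5}\delta^2$. Now take the given coupling. Integrating $(e^{2\beta s}D)'\ge-e^{2\beta s}J$ gives $D(0)\le e^{1/5}\big(D(S)+\int_0^SJ\big)$. ∎

**Choice of scale.** Set
$$\tau=\frac{\min(\varepsilon^{1/3},1)}{30\beta},\qquad S=3\tau,\qquad\eta=\beta S\le\frac1{10},\qquad\Lambda_*=\frac{15\delta}{\sqrt\tau}+\frac{30\delta^2}\tau .$$
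Since $\delta^2/\tau=30\max(\varepsilon^{2/3},\varepsilon)$, we have $\eta+\Lambda_*\le C(\varepsilon^{1/3}+\varepsilon)$.

The heat flows $H_p,H_q$ each have integrated Lipschitz constant at most $\eta$. Let $\Psi$ be the flow of the field $w$ in Proposition 6.4. Then
$$T=H_q^{-1}\circ\Psi\circ H_p$$
pushes $p$ to $q$.

**Residual steps.** Put $N=\lceil10\Lambda_*\rceil\le C(1+\varepsilon)$. Cut $[0,3]$ into $N$ intervals, each with $\int\mathrm{Lip}(w_t)\,dt\le\Lambda_*/N$. Let $\Psi_j$ be the flow on the $j$th interval. Define
$$T_j=H_p^{-1}\circ\Psi_j\circ H_p\quad(j<N),\qquad T_N=H_q^{-1}\circ\Psi_N\circ H_p .$$
Then $T=T_N\circ\dots\circ T_1$. Each $T_j$ is the end map of a flow with integrated Lipschitz constant at most $\lambda=2\eta+\Lambda_*/N\le0.3$. By (6.1), the map $g_j=T_j-\mathrm{id}$ satisfies
$$\mathrm{Lip}(g_j)\le e^\lambda-1\le1.2\lambda\le0.36 .$$

Realize $T_j$ by the straight paths $x+\theta g_j(x)$, $\theta\in[0,1]$. The map $\mathrm{id}+\theta g_j$ is invertible by the contraction principle. The velocity field $g_j\circ(\mathrm{id}+\theta g_j)^{-1}$ has Lipschitz constant at most $1.2\lambda/0.64\le2\lambda$.

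Concatenate these $N$ flows, rescaling the time of each affinely, to obtain $u$ on $[0,1]$. Euler's method is exact on the resulting grid, and
$$\Lambda(u)\le2N\lambda=4\eta N+2\Lambda_*\le4\eta+6\Lambda_* .$$
This proves items 1 and 3, for any choice of the step durations.

**Length and straightness.** Let $X\sim p$, and let $l_j$ be the $L^2$ norm of its displacement in step $j$. For $j<N$, we have $\sup|g_j|\le e^\eta\sup|\Psi_j-\mathrm{id}|$. Therefore
$$\sum_{j<N}l_j\le5e^{1/10}\delta\le6\delta .$$
Next, $H_q(T(X))=\Psi(H_p(X))$ lies within $5\delta$ of $H_p(X)$. Lemma 6.5 gives
$$\mathbb E|T(X)-X|^2\le e^{1/5}(25+e^{1/5})\delta^2\le36\delta^2 .$$
By the triangle inequality, $l_N\le12\delta$. Hence $\sum_jl_j\le18\delta$.

A step with $l_j=0$ is the identity, because its input has full support, so we omit it. Give each remaining step a duration proportional to $l_j$. Then $\mathbb E|u_t(Z_t)|^2\le(18\delta)^2$ for all $t$, which proves item 2. ∎

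### 6.5. Proof of Corollary 3.4

We remove the Lipschitz terms by smoothing, with a covariance comparison as in [6]. Let $X\sim p$ and $\beta s\le\frac12$, and consider the law of $X$ given $X+\sqrt s\,\xi=z$.

Without the Lipschitz term, the potential of this law has Hessian between $(1/s-\beta)I$ and $(1/s+\beta)I$. By the Brascamp–Lieb and Cramér–Rao inequalities, its standard deviation in every direction is $\sqrt s\,(1+O(\beta s))$.

Adding a $K$-Lipschitz function to an $\alpha$-strongly convex potential moves the law by at most $K/\alpha$ in $W_2$. This follows from the Talagrand and log-Sobolev inequalities [22]. Restoring the Lipschitz term therefore changes each standard deviation by at most $2\sqrt\beta\,s$. Lemma 6.1(a) gives
$$\|\nabla^2\log p^{(s)}\|_{\mathrm{op}}\le C\sqrt{\beta/s},$$
and the same holds for $q$.

This bound is integrable at $s=0$. The heat flows between times $s$ and $1/(2\beta)$ are thus bi-Lipschitz with a universal constant. At time $1/(2\beta)$, the two densities are $C\beta$-smooth and within $W_\infty$ distance $\delta$, so Theorem 3.1 applies to them. Composition gives $L$-bi-Lipschitz maps from $p^{(s)}$ to $q^{(s)}$. Let $s\to0$ as in Sec. 6.2, taking limits of both the maps and their inverses.

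Finally, $f\circ T$ has the same law under $p$ as $f$ has under $q$, and
$$L^{-2}\,\mathbb E_q|\nabla f|^2\le\mathbb E_p|\nabla(f\circ T)|^2\le L^2\,\mathbb E_q|\nabla f|^2 .$$
The remaining claims follow from the variational definitions of the Poincaré constant, the log-Sobolev constant and the min–max eigenvalues. ∎
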